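# How many cities does travelling salesman-based sampling need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chauffert, Ciuciu, Kahn and Weiss imitate a sampling density $\tilde\pi$ on $[0,1]^d$, $d\ge2$, by the shortest path through $N$ cities drawn from a density proportional to $\tilde\pi^{d/(d-1)}$. This requires $\tilde\pi\in L^{d/(d-1)}$, which already fails for radial sampling. We determine what can be gained by placing the cities in any other way. For every target density, we find the smallest Wasserstein error of a shortest path through at most $N$ cities, up to a factor independent of $N$. The lower bound covers all 2-optimal paths. The error has order $N^{-1/d}$ exactly when $\tilde\pi\in L^{d/(d-1)}$. Its order is $(\log N/N)^{1/d}$ for radial sampling and $N^{-(d-1)/d^2}$ in the worst case. We also show that independent drawings from a fixed law can reach a target outside $L^{d/(d-1)}$ only if the law is singular, and that every target is reached by some atomic law.

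## I. Introduction

Compressed sensing prescribes a density of measurements, whereas devices such as magnetic resonance (MRI) scanners must measure along curves. The method of [1], [2] meets both demands. It draws $N$ independent cities from a density $\pi\propto\tilde\pi^{d/(d-1)}$ and solves the travelling salesman problem (TSP). The normalized arclength of the resulting path converges almost surely to the target $\tilde\pi$.

The method is presented in [1] as suitable for any target. However, $\pi$ can be normalized only if $\tilde\pi\in L^{d/(d-1)}$. This excludes the density $|k|^{-(d-1)}$ of radial sampling and all steeper power laws. One may hope to do better by truncating the target, by drawing from another law, or by placing the cities one by one.

In this work, we find the limit of all such improvements. For every target density, the best Wasserstein error attainable with $N$ cities has order
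$$\inf_\rho\Big\{W_1(\rho,\tilde\pi)+\Big(\frac1N\int\rho^{d/(d-1)}\Big)^{1/d}\Big\},$$
where $\rho$ ranges over probability densities. In the plane, this can be as large as $N^{-1/4}$. By comparison, $N$ independent samples approximate any target with mean error $O(N^{-1/d})$, up to a logarithm when $d=2$ [5]. For a peaked target, the salesman thus needs polynomially more cities than the samples he is meant to imitate. The loss concerns the size of the TSP instance: the paths we construct have lengths of optimal order.

The closest earlier results are the convergence theorem of [1], [2], which gives no rate, and the approximation rates of [3], [4]. The latter concern curves with bounded length or derivatives, which need not be shortest paths. We know of no earlier sharp bound for shortest paths through freely chosen cities. Our lower bound localizes an argument of Chandra, Karloff and Tovey [6] on nearly parallel edges. The upper bound uses the idea, known from curve reconstruction [7], that closely spaced cities force the salesman along a prescribed curve. It also uses a $d$-dimensional form of spanning tree coverage [8].

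Section II fixes the notation. Section III states and proves the theorems. Section IV summarizes the construction and discusses random cities and inexact solvers. Section V computes the rates for the power laws used in MRI and for the worst case.

## II. Notation and definitions

Let $\Omega=[0,1]^d$ with $d\ge2$, and let
$$p=\frac d{d-1},\qquad\text{so that}\qquad \frac1p+\frac1d=1,\quad dp=d+p.$$
Positive constants $c,C$ depend only on $d$ unless stated otherwise.

We identify a density with its measure. For a probability measure $\nu$ on $\Omega$, the density of its absolutely continuous part is $\nu_{ac}$. We set $\|\nu\|_p=\infty$ unless $\nu$ has a density in $L^p$. Note that $\|\nu\|_p\ge1$. The Wasserstein distance $W_1(\nu,\nu')$ is the least cost of transporting $\nu$ to $\nu'$, or equivalently the supremum of $\nu(g)-\nu'(g)$ over 1-Lipschitz functions $g$.

The *grid of order $m$* partitions $\Omega$ into $M=m^d$ cubes $\omega$ of side $r=1/m$, called *cells*. Two cells are adjacent if they share a facet. The *histogram* $\nu^{(m)}$ is the density equal to $M\nu(\omega)$ on each cell $\omega$. It satisfies
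$$W_1(\nu^{(m)},\nu)\le\sqrt d\,r,\qquad \|\nu^{(m)}\|_p^p=m^p\sum_\omega\nu(\omega)^p.\tag{1}$$

A *path* through a finite set $F\subset\Omega$ of at least two cities is a polygonal line $x_1\dots x_n$ that lists each city once. The least length of such a path is $T(F)$, and $T(F)=0$ if $|F|\le1$.

**Definition.** For a path of length $\ell$, let $\mu(A)$ be the length it travels in the set $A$. Its *distribution* is $\Pi=\mu/\ell$. For $N\ge2$, let $E_N(\nu)$ be the infimum of $W_1(\Pi,\nu)$ over shortest paths through sets of at most $N$ cities.

**Definition.** A path is *2-optimal* if, for all $i<j<n$,
$$|x_i-x_{i+1}|+|x_j-x_{j+1}|\le|x_i-x_j|+|x_{i+1}-x_{j+1}|.\tag{2}$$

*Remark.* Condition (2) says that reversing $x_{i+1}\dots x_j$ does not shorten the path. It holds for shortest paths, and for the output of any solver that ends with a complete 2-opt search.

Finally, let
$$\Phi_N(\nu)=\inf_\rho\Big\{W_1(\rho,\nu)+\big(\|\rho\|_p^p/N\big)^{1/d}\Big\},$$
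the infimum being over probability densities on $\Omega$. We have $N^{-1/d}\le\Phi_N(\nu)\le\sqrt d+1$.

## III. Main theorems

The first theorem gives the best possible accuracy.

**Theorem 1.** *Let $\nu$ be a probability measure on $\Omega$, and let $N\ge2$.*

*(i) There is a set of at most $N$ cities whose shortest path is unique up to reversal, has length at most $C\Phi_N(\nu)^{1-d}$, and satisfies $W_1(\Pi,\nu)\le C\Phi_N(\nu)$.*

*(ii) Suppose that $\kappa=\int_\Omega\min(\nu_{ac},1)>0$, as is the case for every density. Then every 2-optimal path through at most $N$ cities satisfies $W_1(\Pi,\nu)\ge c(d,\kappa)\,\Phi_N(\nu)$.*

*In particular, if $\kappa>0$, then $E_N(\nu)\asymp\Phi_N(\nu)$, and $E_N(\nu)=O(N^{-1/d})$ if and only if $\nu\in L^p$.*

The second theorem gives the greatest length that $N$ cities can produce. Let $\alpha(d)$ and $\beta(d)$ be the worst-case and the random TSP constants, recalled below. The scheme of [1] produces a length asymptotic to $\beta(d)N^{1/p}/\|\tilde\pi\|_p$. This can be improved by exactly the factor $\alpha(d)/\beta(d)$, for every target in $L^p$.

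**Theorem 2.** *Let $|F_N|\le N$. If the distributions of shortest paths through $F_N$ converge weakly to $\nu$ along some sequence $N\to\infty$, then along that sequence*
$$\limsup\frac{T(F_N)}{N^{1/p}}\le\frac{\alpha(d)}{\|\nu\|_p}.$$
*For every $\nu\in L^p$, equality holds for suitable sets $F_N$.*

The third theorem concerns the set $X_N$ of the first $N$ independent drawings from a fixed law $\pi$. Let $\tilde\Pi_N$ be the distribution of any shortest path through $X_N$.

**Theorem 3.** *(i) If $\pi_{ac}\ne0$, then almost surely all weak limit points of $\tilde\Pi_N$ belong to $L^p$.*

*(ii) For every probability measure $\nu$ on $\Omega$ and every sequence $\eta_N\to0$, there is a purely atomic law $\pi$ such that, almost surely, $\tilde\Pi_N\to\nu$ weakly and $T(X_N)\ge\eta_NN^{1/p}$ for all large $N$.*

Thus a target outside $L^p$ forces the length to be $o(N^{1/p})$, and no stronger bound holds.

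*Intuition.* A path that travels a length $wr$ in a cell of side $r$ has strands about $rw^{-1/(d-1)}$ apart. If its edges are much longer than that, two strands can be reconnected to save length. The cell therefore needs about $w\cdot w^{1/(d-1)}=w^p$ cities. Summing over cells, a path of length $\ell$ and histogram $\rho$ needs $(\ell\|\rho\|_p)^p$ cities. To approximate a density within $\varepsilon$, a curve must have length at least of order $\varepsilon^{1-d}$. This gives $N\gtrsim\varepsilon^{-d}\|\rho\|_p^p$.

Two propositions show that this count is both necessary and sufficient.

**Proposition 4.** *For every 2-optimal path through at most $N$ cities, and every $m\ge1$,*
$$\big(\ell\,\|\Pi^{(m)}\|_p\big)^p\le C(N+m^d).$$

A *weighting* assigns a positive integer $w(\omega)$ to each cell of a connected set of cells, and zero to the other cells. Let $\sigma_w$ be the probability measure with mass proportional to $w(\omega)$ at the centre of each cell $\omega$.

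**Proposition 5.** *For every weighting $w$, there is a set of at most $C\sum_\omega w(\omega)^p$ cities whose shortest path is unique up to reversal. Its edges can be assigned to the cells so that those assigned to $\omega$ have total length $d\,r\,w(\omega)$ and lie within distance $Cr$ of $\omega$. In particular, $W_1(\Pi,\sigma_w)\le Cr$.*

A third proposition rounds any measure to a weighting. The difficulty lies in the regions of low density, which the path must cross without spending too much length there. Put $b=d2^{d-1}$ and $B=2^{2d-1}b$.

**Proposition 6.** *Let $m$ be a power of two and $\rho$ a probability measure on $\Omega$. There is a weighting such that*
$$\sum_\omega w(\omega)=bM,\qquad w(\omega)\le\max\{B,\ bM\rho(\omega)+1\},\qquad W_1(\sigma_w,\rho)\le Cr.$$

Theorem 1 uses only these propositions. Theorems 2 and 3 rely on the following classical facts.

**Useful lemmas.**

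1. (Few [9].) Any $n$ points in a cube of dimension $e\le d$ and side $r$ lie on a closed tour of length at most $Crn^{1-1/e}$.
2. (Steele and Snyder [10].) The limit $\alpha(d)=\lim_n n^{-1/p}\sup_{|F|=n}T(F)$ exists, and is positive and finite.
3. (Beardwood, Halton and Hammersley [11]; see also [12].) There is $\beta(d)>0$ such that, for every law $\pi$ on $\Omega$ and every cell $\omega$, almost surely
$$N^{-1/p}\,T(X_N\cap\omega)\to\beta(d)\int_\omega\pi_{ac}^{1/p}.\tag{3}$$
4. For all finite $F,F'\subset\Omega$ and every grid,
$$\sum_\omega|T(F\cap\omega)-T(F'\cap\omega)|\le C|F\triangle F'|^{1/p}.\tag{4}$$
5. For every shortest path through $F$,
$$\sum_\omega|\mu(\omega)-T(F\cap\omega)|\le Cm^d|F|^{(d-2)/(d-1)}.\tag{5}$$

For (4), the first lemma and the monotonicity of $T$ bound each term by $Cr|(F\triangle F')\cap\omega|^{1/p}$. Hölder's inequality concludes.

Estimate (5) is the localization step of [1], and we recall its proof. The path meets $\omega$ in at most $|F|$ arcs. All their endpoints, except possibly two, lie on $\partial\omega$. Add a closed tour through these endpoints and double every other edge of that tour. The resulting multigraph is Eulerian, so the first lemma, applied on each facet, gives
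$$T(F\cap\omega)\le\mu(\omega)+C|F|^{(d-2)/(d-1)}.$$
On the other hand, concatenating paths gives $\sum_\omega\mu(\omega)=T(F)\le\sum_\omega T(F\cap\omega)+\sqrt d\,m^d$. The two inequalities imply (5). Note that $(d-2)/(d-1)<1/p$.

**Proof of Proposition 4.** We first show that a ball of radius $t$ meets at most $C$ edges of length at least $10t$.

Write each such edge, oriented along the path, as $[z-s_1e,\,z+s_2e]$, where $z$ is in the ball, $|e|=1$ and $s_1,s_2\ge0$. Classify the edges by an index $i$ for which $s_i\ge5t$, and by the position of $e$ in a finite partition of the sphere into sets of diameter at most 1.

Suppose that two edges are in the same class, and mark the second with primes. For $s,s'\ge0$,
$$|se-s'e'|\le|s-s'|+\min(s,s')=s+s'-\min(s,s').$$
The right side of (2) for these two edges is therefore at most
$$4t+(s_1+s_2)+(s_1'+s_2')-5t.$$
This is smaller than the left side. So each class contains at most one edge, as claimed.

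Covering a cell by balls of radius $u/10$, we see that for $u\le r$ it meets at most $C(r/u)^d$ edges of length at least $u$. Let $n_\omega$ be the number of edges shorter than $r$ that meet $\omega$. Then $\sum_\omega n_\omega\le2^dN$, and
$$\mu(\omega)\le Cr+\int_0^r\min\{n_\omega,\,C(r/u)^d\}\,du\le Cr\big(1+n_\omega^{1/p}\big).$$
Raise this to the power $p$, sum over the cells and use (1). ∎

**Proof of Proposition 5.** We build a lattice path through the cells, lengthen it with coils, and check that the result is a minimum spanning tree.

*The backbone.* Cut each cell into $2^d$ equal cubes. Their centres form a lattice of mesh $8\delta$, where $\delta=r/16$.

In one cell, identify these centres with $\{0,1\}^d$. Consider the cycle that starts at $0$ and flips the coordinates $1,\dots,d,1,\dots,d$ in turn. It has $2d$ distinct vertices. Associate with each step the facet that the next step leaves. This is a bijection between steps and facets, and each step lies in its facet because $d\ge2$.

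Copy the cycle to the other cells of the support of $w$ by reflections in the grid hyperplanes. For two adjacent cells, the steps associated with their common facet are opposite sides of a lattice square. For every edge of a spanning tree of the support, replace these two sides by the other two. Each replacement merges two distinct cycles, and no step is removed twice. We obtain a simple cycle with $2d$ vertices in each cell of the support.

Orient this cycle and delete one step. Assign each remaining step to the cell where it starts. The cell $\omega$ receives $a_\omega\in\{2d-1,2d\}$ steps.

*The coils.* Choose one step assigned to $\omega$. After a translation and a permutation of the axes, it is the segment $[0,8\delta]\times\{0\}$. Define
$$G_\omega=[3\delta,5\delta]\times[0,2\delta]^{d-1},\qquad k=4\big(2d\,w(\omega)-a_\omega\big)\ge0.$$
The box $G_\omega$ lies in $\Omega$, since the backbone stays at distance at least $4\delta$ from $\partial\Omega$.

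Let $n\ge2$ be the least even integer with $n^{d-1}\ge k$, and let $h=2\delta/n$. The lattice of mesh $h$ in $[0,2\delta]^{d-1}$ has at least $k+1$ points. Scanning it back and forth gives a self-avoiding lattice path $y_0=0,y_1,\dots,y_k$.

Replace the segment $[3\delta,5\delta]\times\{0\}$ by the following *coil*. For $i=0,\dots,n-1$, keep the first coordinate equal to $3\delta+ih$ and run through $y_0,\dots,y_k$, forwards if $i$ is even and backwards if $i$ is odd. After each run, increase the first coordinate by $h$.

The coil is self-avoiding, stays in $G_\omega$ and ends at $(5\delta,0)$. It adds a length $nkh=2\delta k$. The total length assigned to $\omega$ becomes
$$8\delta a_\omega+2\delta k=d\,r\,w(\omega).$$

Place cities at spacing $h/2$ along each coil, including its ends, and at spacing $\delta$ along the rest of the path. The number of cities used for $\omega$ is at most $C+2n(k+1)\le Cw(\omega)^p$.

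*Optimality.* We claim that the distance between two nonconsecutive cities exceeds the length of every edge of the subpath joining them.

Suppose first that both cities are on the same coil. The subpath then has edges of length $h/2$. The cities lie in a lattice of mesh $h/2$. If they were at distance exactly $h/2$, they would be the midpoint and an endpoint of one step of the coil, hence consecutive.

In the other cases it suffices to show that the distance exceeds $\delta$, since no edge is longer than $\delta$.

- If neither city is on a coil, both lie in a lattice of mesh $\delta$. At distance exactly $\delta$, they would lie on a common backbone step and be consecutive.
- Suppose that they are on different coils. The boxes of parallel steps are at least $6\delta$ apart. The boxes of perpendicular steps are at least $\sqrt2\,\delta$ apart: in each of two coordinates, one occupies $[3\delta,5\delta]$ and the other $[0,2\delta]$, modulo $8\delta$.
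- Suppose that one is in $G_\omega$ and the other is on no coil. The only cities of the latter kind within distance $\delta$ of $G_\omega$ are $(2\delta,0)$ and $(6\delta,0)$. Each is that close only to the neighbouring end of the coil, with which it is consecutive.

The claim follows. An edge that is strictly longest on some cycle belongs to no minimum spanning tree. Our path is therefore the unique minimum spanning tree of its cities. Every other path through them is also a spanning tree, so it is strictly longer. ∎

**Proof of Proposition 6.** We move $bM$ tokens among the cells, measuring distances in units of $r$.

Order the cells so that consecutive ones are adjacent. Let $S_i$ be $bM$ times the $\rho$-measure of the first $i$ cells, and put $\lfloor S_i\rfloor-\lfloor S_{i-1}\rfloor$ tokens in the $i$-th cell. A cell $\omega$ receives at most $bM\rho(\omega)+1$ tokens. This rounding moves less than one unit of mass between consecutive cells, so it costs at most $M$.

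Consider a dyadic cube $Q$ with $k$ cells per side. Its *frame* consists of its cells that touch a one-dimensional face of $Q$. The frame is connected, contains the corner cells of $Q$, and has between $k$ and $bk$ cells.

Starting from $\Omega$, process the dyadic cubes as follows. Each processed cube holds at least $bk$ tokens.

- If $k=1$, stop.
- If $k\ge2$ and $Q$ holds at most $Bk$ tokens, spread them as evenly as possible on its frame and stop. Each cell of the frame receives between 1 and $B$ tokens.
- Otherwise, the fullest child of $Q$ holds more than $2^d\,bk/2$ tokens. Use them to bring every child with fewer than $bk/2$ tokens up to exactly $bk/2$. The fullest child keeps at least $bk/2$. Then process all the children.

A child that receives tokens stops at once. Hence a cell either ends with at most $B$ tokens or has only lost tokens. This gives the bound on the final count $w(\omega)$.

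By induction, the occupied cells of each processed cube form a connected set containing its corner cells. Indeed, neighbouring children have adjacent corner cells. So $w$ is a weighting.

Charge each move to the stopped cube in which it ends. A stopped cube with $k$ cells per side is charged for at most $Ck$ moves, each of length at most $Ck$. The stopped cubes partition $\Omega$, so the total cost is at most
$$C\sum k^2\le C\sum k^d=CM.$$
Dividing by the mass $bM$ and restoring the unit $r$ gives $W_1(\sigma_w,\rho)\le Cr$. ∎

**Proof of Theorem 1.** (i) Write $\Phi=\Phi_N(\nu)$. Choose $\rho$ with $W_1(\rho,\nu)\le2\Phi$ and $\|\rho\|_p^p\le(2\Phi)^dN$.

For $m$ a power of two, Propositions 6 and 5 give a unique shortest path of length $db\,m^{d-1}$ with $W_1(\Pi,\rho)\le C/m$. By Jensen's inequality, its number of cities is at most
$$C\sum_\omega\big(1+(M\rho(\omega))^p\big)\le Cm^d\|\rho\|_p^p\le(C_0\,m\,\Phi)^dN,$$
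for some $C_0=C_0(d)$. Take the largest such $m$ with $C_0m\Phi\le1$. If there is none, then $\Phi>1/C_0$, and any two cities will do.

(ii) In this part, constants may depend on $\kappa$. Let $\varepsilon=W_1(\Pi,\nu)$, which is positive because $\Pi$ is singular, and let $t=2\varepsilon/\kappa$.

The distance to the path is 1-Lipschitz and vanishes on the support of $\Pi$, so its $\nu$-mean is at most $\varepsilon$. By Markov's inequality, the complement of the $t$-neighbourhood of the path has $\nu$-measure at most $\kappa/2$. The neighbourhood therefore has volume at least $\kappa/2$. It is covered by at most $\ell/t+1$ balls of radius $2t$, whence
$$\kappa/2\le C(\ell t^{d-1}+t^d).$$
For $\varepsilon$ below a constant $\varepsilon_0(d,\kappa)\le1$, this standard volume argument yields
$$\ell\ge c\,\varepsilon^{1-d}.\tag{6}$$
If $\varepsilon\ge\varepsilon_0$, there is nothing to prove, since $\Phi_N$ is bounded.

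Proposition 4 with $m=1$, together with (6), gives $\varepsilon^{-d}\le CN$. Now take $m=\lceil1/\varepsilon\rceil$ and $\rho=\Pi^{(m)}$. By (1), (6) and Proposition 4,
$$W_1(\rho,\nu)\le C\varepsilon,\qquad \|\rho\|_p^p\le C\varepsilon^d(N+m^d)\le C\varepsilon^dN.$$
Hence $\Phi_N(\nu)\le C\varepsilon$.

For the last assertion, take $\rho=\nu$ if $\nu\in L^p$. Conversely, if $\Phi_N(\nu)=O(N^{-1/d})$, then $\nu$ is the weak limit of a sequence bounded in $L^p$, so $\nu\in L^p$. ∎

*Remark.* Inequality (6) holds for every curve. When $\kappa>0$, the length in Theorem 1(i) is therefore of the least possible order for its accuracy.

**Proof of Theorem 2.** Let $\lambda$ be the upper limit, which is finite by the first useful lemma. Fix $m$. By (5) and the definition of $\alpha(d)$,
$$\mu(\omega)\le\alpha(d)\,r\,|F_N\cap\omega|^{1/p}+o(N^{1/p}).$$
By (1), it follows that $T(F_N)\|\Pi^{(m)}\|_p\le(\alpha(d)+o(1))N^{1/p}$.

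Apply Hölder's inequality to a continuous function $g$. Let $N\to\infty$ and then $m\to\infty$. This gives $\lambda|\nu(g)|\le\alpha(d)\|g\|_d$, and the bound follows by duality.

Now let $\nu\in L^p$ and fix $m$. In the interior of each cell, place
$$\Big\lfloor N\nu(\omega)^p\Big/\sum_{\omega'}\nu(\omega')^p\Big\rfloor$$
cities whose shortest path is asymptotically as long as possible. By (5) and (1),
$$\mu(\omega)=\alpha(d)N^{1/p}\,\nu(\omega)/\|\nu^{(m)}\|_p+o(N^{1/p}).$$
Since $\|\nu^{(m)}\|_p\le\|\nu\|_p$, it remains to let $m$ tend to infinity slowly enough with $N$. ∎

**Proof of Theorem 3.** Part (i) follows from Theorem 2, because $T(X_N)/N^{1/p}$ has a positive limit by (3).

For (ii), we take $\pi=\sum_iq_i\delta_{y_i}$, where the atoms $y_i$ are random and their law varies slowly with the label $i$. Only large $N$ matter, so we may assume that $\eta_N$ is nonincreasing, that $\eta_1=1$ and that $\eta_N\ge N^{-1/4}$.

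*The labels.* Define a law $q$ on the positive integers by splitting the mass $\eta_j-\eta_{j+1}$ equally among $j$ labels, for each $j\ge1$. The labels with $q_i\le1/N$ have total mass at least $\eta_N$.

Let $D_N$ be the number of distinct labels among $N$ independent drawings from $q$. Since $1-(1-q_i)^N\ge Nq_i/2$ when $q_i\le1/N$, we have $\mathbb ED_N\ge N\eta_N/2$. The bounded differences inequality gives
$$\mathbb P(D_N<N\eta_N/4)\le e^{-\sqrt N/8}.$$
Choose a nondecreasing function $U$ with $q([U(N),\infty))\le N^{-3}$. By the Borel–Cantelli lemma, almost surely for all large $N$,
$$D_N\ge N\eta_N/4,\quad\text{and the first $N$ labels are less than }U(N).\tag{7}$$

*The densities.* Join the histograms $\nu^{(1)},\nu^{(2)},\dots$ by line segments, and subdivide each segment. This gives bounded densities $\rho_k$ converging weakly to $\nu$. Put
$$f_k=\rho_k^p/\|\rho_k\|_p^p,\qquad z_k=\beta(d)/\|\rho_k\|_p.$$
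On each segment, $\|\rho\|_p$ is bounded and $\rho\mapsto\rho^p/\|\rho\|_p^p$ is uniformly continuous into $L^1$. With fine enough subdivisions, there are thus numbers $\tau_k\in(0,1)$ such that
$$\|f_{k+1}-f_k\|_1\le\tau_k,\qquad \tau_k^{1/p}=o(z_k).$$

Let $Z_n$ denote the first $n$ points of an independent sample from $f_k$, and use the grid of order $k$. By (3), there is $n_k$ such that, with probability at least $1-2^{-k}$,
$$\sum_\omega\big|T(Z_n\cap\omega)-z_k\rho_k(\omega)n^{1/p}\big|\le z_kn^{1/p}/k\quad\text{for all }n\ge n_k.\tag{8}$$
Enlarge $n_k$ so that, with probability at least $1-2^{-k}$, a Bernoulli$(\tau_k)$ sequence has at most $2\tau_kn$ successes among its first $n$ terms, for all $n\ge n_k$.

*The atoms.* Choose integers $1=i_1<i_2<\cdots$ with $i_{k+1}\ge U(i_k^2)$. For $k\ge2$, take $i_k$ so large that, whenever $N\ge i_k^2$ and $n\ge N\eta_N/4$,
$$n\ge n_k,\quad \sqrt N\le\tau_kn,\quad k^dn^{(d-2)/(d-1)}\le z_kn^{1/p}/k,\quad \eta_N^{1/d}\le z_k/8.\tag{9}$$
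Draw the $y_i$ independently of each other and of the labels, with density $f_k$ when $i$ is in the block $I_k=[i_k,i_{k+1})$.

For each $k$, couple them with an i.i.d. sequence $(y_i^k)_i$ of density $f_k$, also independent of the labels. We require $y_i^k=y_i$ on $I_k$. On $I_{k+1}$, we require the same except on independent events of probability at most $\tau_k$.

List the distinct labels in their order of appearance. The corresponding points $y_i^k$ form an independent sample from $f_k$, whose first $n$ points we denote by $Z_n^k$. Along this list, the disagreements in $I_{k+1}$ are dominated by a Bernoulli$(\tau_k)$ sequence. By the Borel–Cantelli lemma, almost surely (8) and the bound on the successes hold for all large $k$.

*Convergence.* Let $N$ be large, with $i_k^2\le N<i_{k+1}^2$, and put $n=D_N$. By (7), all the labels drawn are less than $i_{k+2}$. At most $\sqrt N$ distinct labels are less than $i_k$. Hence $|X_N\triangle Z_n^k|\le6\tau_kn$.

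By (4), (5), (8) and (9), every shortest path through $X_N$ satisfies
$$\sum_\omega\big|\mu(\omega)-z_k\rho_k(\omega)n^{1/p}\big|\le C\big(\tau_k^{1/p}+z_k/k\big)n^{1/p}=o\big(z_kn^{1/p}\big).$$
Therefore $W_1(\tilde\Pi_N,\rho_k)\to0$, so $\tilde\Pi_N\to\nu$. Moreover, for large $N$,
$$T(X_N)\ge z_kn^{1/p}/2\ge z_k(\eta_NN)^{1/p}/8\ge\eta_NN^{1/p}.$$
These conclusions hold almost surely in the atoms and the labels together. By Fubini's theorem, almost every realization of the atoms gives the required law. ∎

## IV. Algorithm

The proof of Theorem 1(i) amounts to the following procedure.

> **Algorithm 1: placing the cities.**
>
> **Input:** a target $\nu$ and an accuracy $\varepsilon\in(0,1)$.
>
> **Output:** a set of cities and its shortest path, with error $O(\varepsilon)$.
>
> 1. Choose a density $\rho$ with $W_1(\rho,\nu)\le\varepsilon$ and nearly minimal $L^p$ norm.
> 2. Round $\rho$ to a weighting on a dyadic grid of side about $\varepsilon$ (Proposition 6).
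> 3. Place the cities along the backbone and the coils (Proposition 5).

It uses $O(\varepsilon^{-d}\|\rho\|_p^p)$ cities. The first step is a convex problem. No TSP solver is needed, because the shortest path is known by construction. Two questions remain.

*a) Drawing the cities at random.* Independent drawings lose at most a factor $C(\log N)^{1/d}$, provided that their law may depend on $N$. For large $N$, apply Theorem 1(i) with $N'=\lfloor N/(3\log N)\rfloor$, and draw $N$ points uniformly from the resulting set. Every city is drawn with probability at least $1-N^{-2}$. The error is then at most $C\Phi_{N'}(\nu)\le C(\log N)^{1/d}\Phi_N(\nu)$.

*b) Solving the TSP inexactly.* In Theorem 1(ii), 2-optimality cannot be replaced by any fixed approximation ratio greater than one.

**Proposition 7.** *For every density $\tilde\pi$, every $\eta>0$ and every $N\ge2$, there is a path through a set $F$ of at most $N$ cities such that*
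$$\ell\le(1+\eta)T(F),\qquad W_1(\Pi,\tilde\pi)\le C(\tilde\pi,\eta)\,N^{-1/d}.$$

**Proof.** Let $w$ be the weighting given by Proposition 6 for $\tilde\pi$. Put $w'=\min(w,\lambda)$, where $\lambda\ge B$ is an integer. By Jensen's inequality,
$$\sum_\omega(w-w')(\omega)\le M\int_\Omega(b\tilde\pi+1-\lambda)_+.$$
Since $\sum w=bM$, we can fix $\lambda$, independently of $m$, so that $\sum w<(1+\eta)\sum w'$.

Apply Proposition 5 to $w'$, obtaining a set $F'$. For each cell $\omega$, insert $8d\,(w-w')(\omega)$ round trips along an edge of length $\delta$ assigned to $\omega$. The length assigned to $\omega$ becomes $d\,r\,w(\omega)$. The new polygonal line has error at most $Cr$ and length less than $(1+\eta)T(F')$.

Move the repeated vertices slightly, so that they become distinct new cities. We obtain a path through a set $F\supset F'$ of at most $C\lambda^pm^d$ cities, and $T(F)\ge T(F')$. Choose $m$ of order $(N/\lambda^p)^{1/d}$. Small values of $N$ are absorbed in the constant. ∎

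By (6) and Few's bound, the order $N^{-1/d}$ is optimal for such paths.

## V. Examples from MRI

Let $x_0$ be the centre of $\Omega$, which represents the zero frequency. For $0\le a<d$, let $\nu_a$ be the density proportional to $|x-x_0|^{-a}$. Radial sampling corresponds to $a=d-1$. We complete the family with the measure $\nu_d$ that puts half of its mass at $x_0$ and spreads the other half uniformly.

**Corollary 8.** *With constants depending on $d$ and $a$,*
$$E_N(\nu_a)\asymp\begin{cases}N^{-1/d},&0\le a<d-1,\\[2pt] (\log N/N)^{1/d},&a=d-1,\\[2pt] N^{-(d+1-a)/(d^2-a(d-p))},&d-1<a\le d.\end{cases}$$
*Moreover,*
$$\sup_\nu E_N(\nu)\asymp N^{-(d-1)/d^2},$$
*whether the supremum is taken over all probability measures or over densities. The lower bounds hold for all 2-optimal paths.*

In the plane, the third rate is $N^{-(3-a)/4}$.

**Proof.** By Theorem 1, it suffices to estimate $\Phi_N$, and we may assume that $N$ is large. If $a<d-1$, then $\nu_a\in L^p$, which settles the first case.

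For $a\ge d-1$ and $h<1/2$, the ball of centre $x_0$ and radius $h$ has $\nu_a$-measure of order $h^{d-a}$. Spreading this mass uniformly over the ball gives a density $\rho_h$ with
$$W_1(\rho_h,\nu_a)\le Ch^{d+1-a},\qquad \|\rho_h\|_p^p\le\begin{cases}C\log(1/h),&a=d-1,\\ Ch^{d-ap},&a>d-1.\end{cases}\tag{10}$$
For the lower bounds we use, for any density $\rho$ and any Lipschitz function $g$,
$$\nu_a(g)\le\operatorname{Lip}(g)\,W_1(\rho,\nu_a)+\|g\|_d\|\rho\|_p.\tag{11}$$

Suppose that $a>d-1$, and take $g=(h-|x-x_0|)_+$. Then $\nu_a(g)\ge ch^{d+1-a}$ and $\|g\|_d\le Ch^2$. By (11), every $\rho$ satisfies
$$W_1(\rho,\nu_a)\ge ch^{d+1-a}\qquad\text{or}\qquad\|\rho\|_p^p\ge ch^{d-ap}.$$
These bounds match (10). The two terms of $\Phi_N$ balance at $h=N^{-1/(d^2-a(d-p))}$, which gives the third case.

Suppose that $a=d-1$. The upper bound follows from (10) with $h=1/N$. For the lower bound, take $h=N^{-1/(4d)}$ and $g=1/\max(h,|x-x_0|)$. Then $\operatorname{Lip}(g)\le h^{-2}$, and both $\nu_a(g)$ and $\|g\|_d^d$ have order $\log N$. By (11), either $W_1(\rho,\nu_a)\ge N^{-1/(2d)}$ or $\|\rho\|_p^p\ge c\log N$. This gives the second case.

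Finally, for any $\nu$, the choice $\rho=\nu^{(m)}$ and (1) give
$$\Phi_N(\nu)\le\sqrt d/m+(m^p/N)^{1/d}.$$
With $m=\lceil N^{1/(dp)}\rceil$, this is $O(N^{-(d-1)/d^2})$. The measure $\nu_d$ attains that order. Since $E_N$ is 1-Lipschitz for $W_1$ and densities are dense, the supremum over densities is the same. The same argument applies to the infimum over 2-optimal paths. ∎

## VI. Conclusion

The exponent $d/(d-1)$, found in [1] for independent drawings, limits every placement of the cities. The best accuracy for a target density is determined by how well it can be approximated in $L^{d/(d-1)}$. For power laws steeper than radial sampling, the loss is polynomial in the number of cities. It persists for 2-optimal paths, but it disappears for suitably designed paths within any fixed factor $1+\eta$ of the shortest.

Some questions are not settled here. Theorem 1 gives only an upper bound for purely singular targets. It bounds from below the error of the particular drawing law of [1], without determining that error. Finally, Theorem 3 gives no rate, and we do not know whether a single drawing law can attain the order $\Phi_N(\nu)$, even up to logarithms, for all $N$ at once.
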